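# The Resolution of Nearest Neighbor Representations: A Sharp Threshold at Twice the Minimum Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Nearest Neighbor (NN) representation stores a Boolean function as a set of labeled points, called anchors. Its cost is measured by the number of anchors and by the resolution, the number of bits per entry. For a neuron with $n$ inputs, the minimum number of anchors is attained with resolution $O(n\log n)$. We show that this fails badly for general Boolean functions, and we determine the price of repairing it. For every $\varepsilon>0$, there are functions of polynomial NN complexity for which every representation within a factor $2-\varepsilon$ of the minimum size has exponential resolution. For functions of larger complexity, the resolution can be doubly exponential in $n$. In contrast, twice the minimum size $m$ always allows resolution $O(mn\log n)$.

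## I. Introduction

A model of the brain is plausible only if its parameters can be stored with moderate precision. The classical neuron meets this requirement: every threshold function of $n$ inputs has integer weights of $O(n\log n)$ bits [13], and this bound is tight [9]. Consequently, the real weights of a threshold circuit can be replaced by short integers without adding any gates.

We ask whether memory based on prototypes has the same property. The model was introduced by Hajnal, Liu, and Turán [8], and its precision was first studied by Kilic, Sima, and Bruck [11].

**Definition 1.** An *NN representation* of $f:\{0,1\}^n\to\{0,1\}$ is a finite set of *anchors* in $\mathbb R^n$, each colored blue (for 1) or red (for 0), such that all anchors nearest to an input $X$ in Euclidean distance have color $f(X)$. Its *size* is the number of anchors. The minimum size is $NN(f)$.

**Definition 2.** The *resolution* of a representation with rational anchors is the largest bit length of a numerator or denominator of an entry in lowest terms.

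The inequalities in Definition 1 are strict, so the minimum size is always attained by rational anchors. The question is how many bits they need.

In [12], Kilic, Sima, and Bruck study the trade-off between size and resolution for neurons. Linear and exact threshold functions have optimal representations of resolution $O(n\log n)$. For EQUALITY, COMPARISON, and ODD-MAX-BIT, additional anchors make the resolution logarithmic. Behind these results is a broader question, raised in the same paper: what resolution is needed to represent an entire network?

DiCicco, Podolskii, and Reichman [6] relate NN representations to comparisons between minima of affine forms, using one additional input coordinate. Redina [15] bounds the resolution after local changes to a function, and Anthony [2] gives counting bounds on the size. To our knowledge, no superpolynomial lower bound was known for the resolution of optimal representations of a Boolean function.

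We prove an exponential lower bound and locate the size at which it disappears. Table I summarizes the results.

**Table I.** Worst-case resolution for functions with $m=NN(f)$.

| Size allowed | Always sufficient | Sometimes necessary |
|---|---|---|
| from $m$ to $(2-\varepsilon)m$ | $2^{O(mn)}$ | $2^{m^{1/27}}$ (Theorem 2) |
| $2m$ | $O(mn\log n)$ (Theorem 1) | |

The entry $2^{O(mn)}$ follows from a general fact: a feasible system of strict quadratic inequalities in $k$ unknowns, with bounded integer coefficients, has a rational solution of bit length $2^{O(k)}$ [4].

Theorem 2 is the main result. Exponential precision is familiar when a *prescribed* geometric structure must be realized, as for order types [7] and Delaunay subdivisions [1], and we borrow repeated squaring from that literature. Here no structure is prescribed. A representation only has to produce the right one of two colors on the cube, and it may use almost twice as many anchors as necessary.

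Throughout, $\|\cdot\|$ is the Euclidean norm, $e_c$ is a unit coordinate vector, and $\mathbf 1_S$ is the indicator vector of $S$. The *score* of an anchor $a$ is
$$\sigma_a(x)=a\cdot x-\|a\|^2/2 .$$
The nearest anchors are those with the highest score.

## II. NN Representations with Twice the Minimum Size

We begin with the simple half of the threshold. The constant term of a score is determined by its linear part. In [6], this dependence is removed by adding a coordinate that is constant on all inputs. On each half of the cube, the first input bit is already such a coordinate.

**Theorem 1.** *Every $n$-input Boolean function with $NN(f)=m$ has an NN representation with at most $2m$ anchors and resolution $O(mn\log n)$.*

*Proof.* Take an optimal representation and a nearest anchor $a(X)$ for each $X$. Consider unknown affine forms $\ell_a$ subject to
$$\ell_{a(X)}(X)-\ell_{a'}(X)\ge 1$$
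for all $X$ and all $a'$ of the opposite color. Scaled scores solve this system. There are $m(n+1)$ unknowns, and each inequality has at most $2n+2$ nonzero coefficients, all $\pm1$. By Cramer's rule and Hadamard's inequality, there is an integer solution with entries bounded by $W=(2n+3)^{m(n+1)}$.

Write $X=(X_1,X')$ and $\ell_a(X)=w_a\cdot X'+b_{a,X_1}$. Put $\delta=1/(10(n+3)W^2)$ and define two anchors with the color of $a$:
$$a^0=(-1+\delta b_{a,0},\ \delta w_a),\qquad a^1=(2-\delta b_{a,1},\ \delta w_a).$$
Keep $a^z$ only if $a=a(X)$ for some $X$ with $X_1=z$. When $X_1=z$,
$$\|X-a^z\|^2-\|X'\|^2=1-2\delta\,\ell_a(X)+\delta^2\big(b_{a,z}^2+\|w_a\|^2\big).$$
The last term is at most $\delta/10$, and the whole expression is less than 2. When $X_1\ne z$, the left side exceeds 3. Hence $a(X)^{X_1}$ is strictly closer to $X$ than every anchor of the opposite color. The resolution is $O(\log (nW))$. ∎

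## III. NN Representations with Exponential Resolution

**Theorem 2.** *Fix $0<\varepsilon<1$. Let $q$ be a sufficiently large power of 4, let $1\le k\le q^{0.01}$ be an integer, and put $m=q^{130k}$. There is a Boolean function $f$ with $n$ inputs, $q^2\le n=O(q^2)$, such that $NN(f)\le m$ and every rational NN representation of $f$ with at most $(2-\varepsilon)m$ anchors has resolution at least $2^{m^{1/27}}$.*

The two extreme choices of $k$ give the following.

**Corollary 2.1.** *For every $0<\varepsilon<1$ and infinitely many $n$, there is a function with $NN(f)\le n^{65}$ whose representations of size at most $(2-\varepsilon)NN(f)$ have resolution at least $2^{n^2}$. Without the bound on $NN(f)$, the required resolution can be $2^{2^{n^{\Omega(1)}}}$.*

Thus a single entry of a nearly optimal representation can be far longer than the truth table.

The geometric idea is Pythagoras' theorem. Moving an anchor a distance $\theta$ off a hyperplane increases its squared distance to the points of that hyperplane by only $\theta^2$. We arrange that this increase must exceed the displacement of the next anchor, so the displacements are repeatedly squared.

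By Theorem 1, duplicating anchors defeats this mechanism. Section IV shows that a budget of $(2-\varepsilon)m$ leaves many anchors without a duplicate. Section V finds a long chain of squarings among them. The rest of this section constructs $f$.

Implicit constants depend only on $\varepsilon$, and $o(1)$ refers to $q\to\infty$, uniformly in $k$.

### A. Words and variables

Fix a power of two $R\ge1000/\varepsilon$, and put
$$N=q^{5k},\qquad s=199k,\qquad D=1000k,\qquad \nu=q^{-10}.$$

A *word* is a polynomial over $\mathbb F_q$ of degree less than $130k$, so there are $m$ words. A *cluster* is a coset of the polynomials of degree less than $100k$. Color half of each cluster blue and half red.

Index the $N^6$ clusters by $i=(i_0,\dots,i_5)\in[N]^6$, ordered lexicographically. The *type* of $i$ is $r(i)=i_0+\dots+i_5 \bmod R$. A *line in direction $t$* is obtained by fixing all indices except $i_t$. It contains $N/R$ clusters of each type.

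Fix $U\subseteq\mathbb F_q$ with $|U|=s$. There are three sorts of variables.

- There are five *test blocks* $B_1,\dots,B_5$. Each consists of $R^2$ grids $U\times\mathbb F_q$, indexed by $\mathbb Z_R^2$. Cluster $i$ uses the grid $(i_t\bmod R,\ r(i))$ of $B_t$. A *row* of a grid is a set $\{b\}\times\mathbb F_q$.
- There are $R$ *selector grids* $\mathbb F_q\times\mathbb F_q$. Cluster $i$ uses the one numbered $r(i)$.
- The *main block* has $q^2$ variables, divided into $R$ equal parts.

Hence $n=\Theta(q^2)$, and there are $O(q^{1.01})$ test variables.

As in the designs of Nisan and Wigderson [14], we turn words into sets by taking graphs. Let $T_t(v)$ be the graph of $v$ in the grid of $B_t$ used by its cluster, and let $S(v)$ be its graph in the selector grid used by its cluster. Define
$$w_v=(q+1)\sum_{t=1}^5\mathbf 1_{T_t(v)}+\mathbf 1_{S(v)} .$$
All these vectors have the same norm.

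### B. The positions of the clusters

Each cluster receives a random vector $g_i\in\{0,2,\dots,2R-2\}^n$. Its restriction to $B_t$ depends only on $(t,i_t)$ and vanishes on all grids with first index $i_t\bmod R$. It also vanishes on selector grid $r(i)$. Subject to these rules, all entries are uniform and independent.

A second vector $u_i$ is supported on the main coordinates where $g_i$ is zero. There its entries are uniform and independent in $\{0,\pm\frac12,\pm\frac14,\dots,\pm\nu\}$. The pair $(g_{ic},u_{ic})$ is the *symbol* of $i$ at a main coordinate $c$.

**Lemma 1.** *The vectors can be chosen with the following properties.*

*(a) $\big|\|g_i\|^2-\|g_j\|^2\big|\le q^{1.1}$ for all $i,j$.*

*(b) For any three distinct clusters, every triple of possible symbols occurs at least $q^{1.9}$ times in each part of the main block.*

*(c) Consider a line in direction $t\ge1$ and a nonzero triple $(\alpha,\beta,\gamma)\in\mathbb R\times\mathbb R^n\times\mathbb R$, where $\beta$ vanishes on the four test blocks other than $B_t$. At most $4N/R$ clusters $j$ on the line satisfy $\alpha+\beta\cdot g_j+\gamma\|g_j\|^2=0$.*

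*Proof.* There are $\exp(O(q^{0.01}\log q))$ clusters. The squared norms have a common mean, and a triple of symbols is expected $\Omega(q^2/\log^3q)$ times in each part. Hoeffding's inequality and a union bound give (a) and (b) with probability $1-o(1)$.

In (c), the case $\beta=0$, $\gamma=0$ is trivial. Otherwise, choose a coordinate $c$ outside the other four test blocks with $(\beta_c,\gamma)\neq(0,0)$, and condition on the entries in all other coordinates. The entry $g_{jc}$ is forced to be zero for at most $N/R$ clusters on the line. The remaining clusters satisfy the equation independently, each with probability at most $2/R$. So a fixed equation violates (c) with probability $\exp(-\Omega(N))$.

By Cramer's rule, it suffices to consider integer coefficients of magnitude $2^{O(n\log n)}$. There are $2^{O(n^2\log n)}=2^{o(N)}$ such equations and $5N^5$ lines, so a union bound applies. ∎

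### C. The function

For each $i$, choose a coordinate $c(i)$ in part $r(i)$ of the main block where $i$ has symbol $(0,0)$. A word $v$ in cluster $i$ receives the anchor
$$a_v=g_i+\theta_ie_{c(i)}+\theta_i^2u_i+\theta_*w_v ,$$
with the color of $v$. The four summands have disjoint supports. With $G_i=\sigma_{g_i}$ and $F_i(x)=u_i\cdot x-\frac12$, the score of $a_v$ is therefore
$$G_i(x)+\theta_ix_{c(i)}+\theta_i^2F_i(x)-\tfrac12\theta_i^4\|u_i\|^2+\theta_*w_v\cdot x-\tfrac12\theta_*^2\|w_v\|^2 .$$

Choose the positive numbers $\theta_i$ in the order of the clusters, each sufficiently small in terms of $q$ and the previous choices. Choose $\theta_*>0$ last. Say that one cluster *beats* another at $X$ if each of its anchors has a higher score than every anchor of the other. The following rules then hold on the cube.

1. If $G_i(X)>G_j(X)$, then $i$ beats $j$.
2. Suppose $i<j$, $G_i(X)=G_j(X)$, and $X_{c(i)}=0$. Then $i$ beats $j$ if $F_i(X)>0$, and $j$ beats $i$ if $F_i(X)<0$.
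3. Within a cluster, a larger value of $w_v\cdot X$ gives a higher score.

Perturb the anchors to remove all ties while preserving all strict comparisons. Let $f$ be the function they represent. Then $NN(f)\le m$.

For a pair $i<j$, put $\Delta=g_i-g_j$ and
$$\operatorname{val}(X)=\big(G_i(X)-G_j(X),\ F_i(X)\big).$$
The sign of this pair is the sign of its first nonzero entry. Its first entry is always an even integer. Setting coordinate $c$ to one adds $(\Delta_c,u_{ic})$ to the value; we call this pair the *kind* of $c$.

Let $Z$ be the set of main coordinates where both $g_i$ and $g_j$ equal $2R-2$.

**Lemma 2.** *Suppose $X_{c(i)}=0$ and $X$ is within Hamming distance $q^{1.5}$ of $\mathbf 1_Z$. The nearest $a_v$ belongs to cluster $i$ if $\operatorname{val}(X)>0$, and to cluster $j$ if $\operatorname{val}(X)<0$.*

*Proof.* For any third cluster $l$, Lemma 1(a,b) gives $G_i(X)-G_l(X)\ge 2q^{1.9}-O(q^{1.5})>0$. Apply rules 1 and 2. ∎

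## IV. Anchors without Duplicates

Fix an arbitrary NN representation of $f$ with $m'\le(2-\varepsilon)m$ anchors. We denote its anchors by $p$; they need not resemble the $a_v$.

### A. A box for each anchor

Let $\mu$ be the distribution on a test block in which the bits are independent and equal one with probability $q^{-1/2}$. We regard a setting $y$ of the block as a vector supported on that block.

The next lemma is a form of the capacity theorem for power diagrams [3]. It will supply monochromatic boxes, similar to the rectangles used against decision lists in [5].

**Lemma 3.** *For each $t$, there are numbers $\pi_t(p)$ such that every set*
$$Y_t(p)=\{y\in\{0,1\}^{B_t}:\ p\text{ maximizes } p\cdot y-\pi_t(p)\}$$
*has measure at least $1/(2m)$.*

*Proof.* The function $\mathbb E_y\max_p(p\cdot y-\pi(p))+\frac1{m'}\sum_p\pi(p)$ is convex, piecewise linear, and bounded below. Take a minimizer. Decreasing $\pi(p)$ by a small $\delta$ changes the function by $\delta(\mu(Y_t(p))-1/m')$, which must be nonnegative. ∎

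Let $C_t(v)$ be the set of settings of $B_t$ that equal one on $T_t(v)$. We say that $v$ *meets* $Y\subseteq\{0,1\}^{B_t}$ if $Y\cap C_t(v)\ne\emptyset$. Distinct words agree at fewer than $130k$ points, so
$$\mu\big(C_t(v)\cap C_t(v')\big)\le q^{-(2s-130k)/2}\le q^{-4}/m\qquad(v\ne v').\tag{1}$$

**Lemma 4.** *If $\mu(Y)\ge1/(8m)$, then all but a $q^{-1/4}$ fraction of the words of each cluster meet $Y$.*

*Proof.* Let $V$ contain at least a $q^{-1/4}$ fraction of a cluster. Janson's inequality [10] bounds the measure outside $\bigcup_{v\in V}C_t(v)$ by $\exp(-E^2/(2E'))$. Here
$$E=\sum_{v\in V}\mu(C_t(v))\ge q^{k/2-1/4},$$
and $E'$ is the sum of $\mu(C_t(v)\cap C_t(v'))$ over ordered pairs in $V$ with $T_t(v)\cap T_t(v')\neq\emptyset$, including $v=v'$.

At most $s^bq^{100k-b}$ other words of the cluster agree with $v$ at exactly $b$ points of $U$. Hence
$$E'\le E\Big(1+q^{k/2}\sum_{b\ge1}(s/\sqrt q)^b\Big)\le 3sq^{(k-1)/2}E .$$
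The uncovered measure is at most $\exp(-q^{1/4}/(6s))<1/(8m)$. So some word of $V$ meets $Y$. ∎

A word $v$ *dominates* $(p,t)$ if $C_t(v)$ contains more than $3/4$ of the measure of $Y_t(p)$. By (1), at most one word does so. If $v$ dominates $(p,t)$ for at least three of the five values of $t$, we call $v$ the *name* of $p$. Each anchor has at most one name.

### B. Lists

A *list* is a sequence $L=(v_0,\dots,v_{2D})$ of words from one cluster. Its *head* is $v_0$. The entries $v_1,\dots,v_D$ have the color opposite to the head, and the remaining entries have the color of the head. The list is *proper* if no two entries agree at any point of $U$.

To choose a random list, take $v_0$ uniformly among all words, and then take the other entries uniformly and independently subject to these rules on cluster and color. The list is proper with probability $1-O(D^2s/q)=1-o(1)$.

A *test* is a set $\mathcal T$ of three indices from $\{1,\dots,5\}$. A word $v$ is *on* at $y=(y_t)_{t\in\mathcal T}$ if $y_t\in C_t(v)$ for all $t\in\mathcal T$.

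**Definition 3.** An anchor $p$ *fits* $L$ if there is a test $\mathcal T$ such that the following holds after deleting at most one entry other than the head. At every $y\in\prod_{t\in\mathcal T}Y_t(p)$, the first entry that is on, if there is one, has the color of $p$.

**Lemma 5.** *For each $p$, the probability that $p$ fits a random list whose head is not the name of $p$ is $o(1/m)$, uniformly in $p$.*

*Proof.* Put $\delta=10q^{-1/4}$. Consider five sets $Y_t'$, one in each test block, of measure at least $1/(8m)$. By Lemma 4, a random word of a given cluster and color meets all five with probability at least $1-\delta$. Among $D$ independent such words, at least two meet all five, except with probability $D\delta^{D-1}=o(1/m)$. One of those two survives any deletion.

**Case 1: $v_0$ has the color of $p$.** Let $Y_t'=Y_t(p)$ if $v_0$ dominates $(p,t)$, and let $Y'_t=Y_t(p)\setminus C_t(v_0)$ otherwise. Since $v_0$ is not the name of $p$, every test contains an index of the second sort. Apply the observation to $v_1,\dots,v_D$. Except with probability $o(1/m)$, for every test and deletion, the box contains a point where one of these entries is on and $v_0$ is off. Then $p$ does not fit.

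**Case 2: $v_0$ has the opposite color.** If $v_0$ meets all five sets $Y_t(p)$, then $p$ does not fit. So we may assume that it misses one.

Call $v$ *heavy* if, for some $t$, the set $C_t(v)$ contains at least a $1/(2D)$ fraction of the measure of $Y_t(p)$. For each $t$, fewer than $4D$ words do so. Otherwise, inclusion–exclusion and (1) would give
$$\mu(Y_t(p))\ge2\mu(Y_t(p))-8D^2q^{-4}/m,$$
contrary to Lemma 3.

Each $v_a$ with $1\le a\le D$ is uniform over all words. Given $v_a$, the head is uniform in the other half of the same cluster. Therefore the probability that $v_0$ misses a set and one of $v_1,\dots,v_D$ is heavy is at most $20D^2\delta/m=o(1/m)$.

If none of them is heavy, the sets $Y'_t=Y_t(p)\setminus\bigcup_{a=1}^DC_t(v_a)$ have measure at least $1/(4m)$. Apply the observation to $v_{D+1},\dots,v_{2D}$. Except with probability $o(1/m)$, for every test and deletion, the box contains a point where one of these entries is on and $v_1,\dots,v_D$ are off. Again $p$ does not fit. ∎

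### C. Inputs that select a list

A proper list is *encoded* in the selector grid of its cluster by setting $q-a\sqrt q$ points of $S(v_a)$ to one, for each $a$. The graph of any word shares $O(kD)=o(\sqrt q)$ points with the graphs of the entries different from it. So the selector counts rank the cluster as
$$v_0,\ v_1,\ \dots,\ v_{2D},\ \text{all other words}.$$
This ranking survives flipping one selector bit.

Call clusters $i<j$ *adjacent* if their types differ and $i_t=j_t$ for at least four indices $t\in\{1,\dots,5\}$. Such an index is *neutral*, and a test is neutral if its three indices are. Both $\Delta$ and $u_i$ vanish on neutral blocks.

Given proper lists $L_i,L_j$ in adjacent clusters, define a *base point* $X^0$ as follows. Start from $\mathbf 1_Z$, encode both lists, and set all test variables to one. Then set to one $O(q^{1.1})$ main coordinates of kinds $(\pm2,0)$ and one of kind $(0,\frac12)$, avoiding $c(i)$, so that $\operatorname{val}(X^0)=(0,0)$. Lemma 1(a,b) makes this possible.

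Let $\mathcal T$ be a neutral test. An input $X$ is *$\mathcal T$-admissible* if $X_{c(i)}=0$, its Hamming distance from $\mathbf 1_Z$ is at most $q^{1.4}$, and outside the main block it differs from $X^0$ by at most one of these *moves*:

- flip one selector bit;
- clear one bit of $B_t$, $t\notin\mathcal T$, that lies outside the sets $T_t$ of the two heads;
- clear an entire row in $B_t$, $t\notin\mathcal T$.

Define the *reduced score*
$$\sigma_p^{\mathcal T}(X)=\sigma_p(X)+\sum_{t\in\mathcal T}\big(\pi_t(p)-p\cdot\mathbf 1_{B_t}\big).$$

**Lemma 6.** *Let $X$ be $\mathcal T$-admissible, and let $p$ maximize $\sigma^{\mathcal T}_p(X)$. Then $p$ fits $L_i$ if $\operatorname{val}(X)>0$, and $p$ fits $L_j$ if $\operatorname{val}(X)<0$.*

*Proof.* For $y\in\prod_{t\in\mathcal T}Y_t(p)$, let $X^y$ be obtained by replacing the three blocks of $X$ with $y$. For every anchor $p'$,
$$\sigma_{p'}(X^y)=\sigma_{p'}^{\mathcal T}(X)+\sum_{t\in\mathcal T}\big(p'\cdot y_t-\pi_t(p')\big).$$
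The anchor $p$ maximizes every term, so its color is $f(X^y)$.

By neutrality, $\operatorname{val}(X^y)=\operatorname{val}(X)$. Suppose this is positive; the other case is symmetric. By Lemma 2, the nearest $a_v$ lies in cluster $i$.

Clearing a single test bit affects at most one entry of $L_i$, and not its head. Delete that entry. Clearing a row affects all words of the cluster equally. Consequently, any remaining entry that is on has the largest test count in the cluster, while an entry that is off or deleted has a smaller count. One test bit outweighs the entire selector count. By rule 3, the first remaining entry that is on, if there is one, determines $f(X^y)$. ∎

In particular, every proper list is fitted by some anchor. To see this, choose an adjacent cluster and a proper list in it, and add to $X^0$ a main coordinate of kind $(2,0)$ or $(-2,0)$.

Call a cluster $i$ *good* if it has a proper list $L_i$ that is fitted by exactly one anchor $p_i$, and the head of $L_i$ is the name of $p_i$. Fix such a list for each good cluster. The anchors $p_i$ are distinct because their names are distinct.

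**Lemma 7.** *At least $0.9\,\varepsilon N^6$ clusters are good.*

*Proof.* By Lemma 5 and a union bound, with probability $1-o(1)$ a random list is proper and every anchor that fits it is named by its head. Hence $(1-o(1))m$ words head such a list, and each of them names at least one anchor. At least
$$2(1-o(1))m-m'\ge(\varepsilon-o(1))m$$
of these words name exactly one anchor. Their clusters are good, and all clusters have the same size. ∎

## V. Repeated Squaring of the Displacements

We first show that the anchors of good clusters reproduce the score differences of the construction, up to three free coefficients and a small error.

**Lemma 8.** *For adjacent good clusters $i<j$,*
$$\sigma_{p_i}-\sigma_{p_j}=\lambda_{ij}(G_i-G_j)+\kappa_{ij}\,x_{c(i)}+\tau_{ij}F_i+E_{ij},$$
*where $0<\tau_{ij}\le5\lambda_{ij}$ and $E_{ij}$ is affine. The absolute values of the coefficients of $E_{ij}$, including its constant term, sum to at most $q^{-6}\tau_{ij}$.*

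*Proof.* Put $d=p_i-p_j$ and $h^{\mathcal T}=\sigma^{\mathcal T}_{p_i}-\sigma^{\mathcal T}_{p_j}$. By Lemma 6 and uniqueness, $h^{\mathcal T}(X)$ has the sign of $\operatorname{val}(X)$ at every admissible input of nonzero value.

The *pool* consists of the main coordinates other than $c(i)$ that are zero in $X^0$ and have kind $(\pm2,0)$ or $(0,\phi)$ with $\phi\ne0$. Each of these kinds occurs at least $q^{1.8}$ times in the pool.

Let $c^+$ minimize $d_c$ among pool coordinates of kind $(0,\nu)$, and let $c^-$ maximize $d_c$ among those of kind $(0,-\nu)$. Remove both from the pool and put $\omega=d_{c^+}-d_{c^-}$.

Suppose $X$ is admissible, has value $(0,0)$, vanishes at $c^\pm$, and differs from $X^0$ in $O(q)$ places. Setting either $c^+$ or $c^-$ to one shows that
$$-d_{c^+}<h^{\mathcal T}(X)<-d_{c^-}.\tag{2}$$
This also holds for $X^0$. Therefore $\omega>0$ and
$$|d\cdot(X-X^0)|<\omega.\tag{3}$$

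**Step 1: the pool.** By (3), entries of $d$ at pool coordinates of opposite kinds have a sum smaller than $\omega$ in absolute value. Entries of the same kind thus differ by less than $2\omega$.

A coordinate of kind $(0,-2\phi)$ cancels either two coordinates of kind $(0,\phi)$ or one of kind $(0,2\phi)$. It follows that $|d_c-d_{c'}/2|<2\omega$ when $c$ has kind $(0,\phi)$ and $c'$ has kind $(0,2\phi)$.

Let $2\lambda$ and $\tau/2$ be the entries of $d$ at fixed pool coordinates of kinds $(2,0)$ and $(0,\frac12)$. Put
$$\rho=d-\lambda\Delta-\tau u_i .$$
Induction on the halvings gives $|\rho_c|\le4\omega$ for positive kinds, and hence $|\rho_c|\le5\omega$ on the whole pool.

**Step 2: the size of $\omega$.** Apply (3) to sixteen coordinates of kind $(0,\nu)$ and one of kind $(0,-16\nu)$, and then to the opposite kinds. The choice of $c^\pm$ gives
$$16d_{c^+}\le16\nu\tau+6\omega,\qquad -16d_{c^-}\le16\nu\tau+6\omega .$$
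Adding these yields $\omega\le8\nu\tau$. Thus $\tau>0$ and $|d_{c^\pm}|\le4\nu\tau$. By (2), $|h^{\mathcal T}(X^0)|\le4\nu\tau$.

Adding coordinates of kinds $(2,0)$ and $(0,-\frac12)$ to $X^0$ gives a positive value. So $2\lambda-\tau/2+O(\nu\tau)>0$, and $\tau\le5\lambda$.

**Step 3: the other coordinates.** Starting from $X^0$, flip one main coordinate other than $c(i),c^\pm$, or make one move. For a move in $B_t$, use a neutral test avoiding $t$. Such a test exists because at least four indices are neutral.

The value can be restored to $(0,0)$ with $O(1)$ pool coordinates, or with $O(q)$ of them after clearing a row. By (3), $\rho_c=O(\nu\tau)$ for each individually flipped bit, and the sum of $\rho$ over each row is $O(q\nu\tau)$.

The two clusters use different grids, so a row contains at most one bit belonging to the graph of a head. Subtracting the other bits of that row gives $\rho_c=O(q\nu\tau)$ for this bit too. Altogether,
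$$\sum_{c\ne c(i)}|\rho_c|=O(q^3\nu\tau).$$

**Step 4: the constant term.** For neutral $t$, take $y\in Y_t(p_i)$ and $y'\in Y_t(p_j)$. Then
$$d\cdot y'\le\pi_t(p_i)-\pi_t(p_j)\le d\cdot y .$$
Since $d=\rho$ on $B_t$, the function $h^{\mathcal T}$ differs from $\sigma_{p_i}-\sigma_{p_j}$ by $O(q^3\nu\tau)$.

Take $\kappa=\rho_{c(i)}$. The remainder $E_{ij}$ has linear part $\rho-\kappa e_{c(i)}$, and its value at $X^0$ is $O(q^3\nu\tau)$. Its coefficients therefore have absolute sum $O(q^{-7}\tau)$. ∎

The next lemma is a domination principle: all freedom at a later cluster is small compared with $\tau$ at an earlier one.

**Lemma 9.** *For pairwise adjacent good clusters $i<j<o$,*
$$|\lambda_{jo}-\lambda_{io}|+|\kappa_{jo}|+\tau_{jo}\le q^{-5}\tau_{io}.$$

*Proof.* Put $T=\tau_{ij}+\tau_{jo}+\tau_{io}$. The score differences for $(i,j)$ and $(j,o)$ add up to the one for $(i,o)$. By Lemma 8, every entry of
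$$
\begin{aligned}
&(\lambda_{ij}-\lambda_{io})g_i+(\lambda_{jo}-\lambda_{ij})g_j+(\lambda_{io}-\lambda_{jo})g_o\\
&\quad+(\tau_{ij}-\tau_{io})u_i+\tau_{jo}u_j+(\kappa_{ij}-\kappa_{io})e_{c(i)}+\kappa_{jo}e_{c(j)}
\end{aligned}
$$
is at most $q^{-6}T$ in absolute value.

By Lemma 1(b), for each of $g_i,g_j,g_o,u_i,u_j$ there is a coordinate other than $c(i),c(j)$ where that vector equals $2$ or $\frac12$ and the other four vanish. So the first five coefficients have absolute value at most $2q^{-6}T$. In particular, $T\le3\tau_{io}$. Finally, $c(j)\ne c(i)$ because the types differ, and entry $c(j)$ gives $\kappa_{jo}=O(q^{-6}T)$. ∎

So far we have used only that scores are affine. The Euclidean distance enters now.

*Proof of Theorem 2.*

**Step 1: a chain and a frame.** On each of the $6N^5$ lines, mark the first $\lfloor\varepsilon N/8\rfloor$ good clusters, or all of them if there are fewer. By Lemma 7, some good cluster $o$ is unmarked. It has at least $100N/R$ good predecessors on each of its six lines.

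Consider its good predecessors in direction 0. Discard those of type $r(o)$, and then keep only the first of each run of equal types. Each operation removes at most $N/R$ clusters, since clusters of equal type are at least $R$ apart. We obtain a *chain*
$$i(1)<\dots<i(\ell),\qquad \ell=N/R,$$
in which consecutive clusters are adjacent to each other and to $o$.

The *frame* consists of the good predecessors of $o$ in directions $1,\dots,5$ whose type differs from those of $o$ and $i(\ell)$. It contains more than $4N/R$ clusters in each direction. For every frame cluster $j$, the clusters $i(\ell)<j<o$ are pairwise adjacent.

From now on, omit the subscript $o$ from the quantities in Lemma 8. Put $\lambda=\lambda_{i(\ell)}$ and $\vartheta=\tau_{i(\ell)}$. Lemma 9 gives
$$\tau_{i(a+1)}\le q^{-5}\tau_{i(a)},\qquad|\lambda_{i(a)}-\lambda|\le2q^{-5}\tau_{i(a)}.\tag{4}$$
Since $\tau_{i(1)}\le5\lambda_{i(1)}$, we get $\lambda\ge\tau_{i(1)}/6$ and $\vartheta/\lambda\le2^{-\ell}$.

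**Step 2: the distance identity.** For $i$ in the chain or the frame, put
$$z=p_o-g_o,\qquad\Delta_i=g_i-g_o,\qquad\xi_i=\kappa_ie_{c(i)}+\tau_iu_i .$$
Scores satisfy
$$(\sigma_{p_i}-\sigma_{p_o})(p_o)=-\tfrac12\|p_i-p_o\|^2 .$$
By Lemma 8, $p_i-p_o$ equals $\lambda_i\Delta_i+\xi_i$ plus the linear part of $E_i$. Expand both sides, using $\xi_i\cdot g_i=0$ and $\|\xi_i\|\ge\tau_i/2$. This gives
$$
\begin{aligned}
&\lambda_i\Big(\Delta_i\cdot z+\tfrac12(\lambda_i-1)\|\Delta_i\|^2\Big)+\xi_i\cdot\big(z+(\lambda_i-1)\Delta_i\big)+\tfrac12\big(\|\xi_i\|^2-\tau_i\big)\\
&\qquad=O\Big(q^{-6}\tau_i\big(1+\|z\|+\lambda_i+\|\xi_i\|\big)\Big).
\end{aligned}\tag{5}
$$

**Step 3: the frame fixes position and scale.** Put $\zeta=\|z\|+|\lambda-1|$. For a frame cluster $j$, Lemma 9 shows that $|\lambda_j-\lambda|$, $\tau_j$, and $\|\xi_j\|$ are at most $\vartheta$. Also $2\vartheta\le\lambda\le1+\zeta$. Dividing (5) by $\lambda_j$, we obtain
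$$\Delta_j\cdot z+\tfrac12(\lambda-1)\|\Delta_j\|^2=O\big(n(1+\zeta)\vartheta/\lambda\big).\tag{6}$$

The integer vectors $(\Delta_j,\frac12\|\Delta_j\|^2)$ span $\mathbb R^{n+1}$. Indeed, suppose $(\beta,\gamma)$ is orthogonal to all of them. On the line in direction $t$, the vector $g_j$ is constant on the other four test blocks. The orthogonality relation therefore has the form in Lemma 1(c), and it holds for more than $4N/R$ clusters. So $\gamma=0$, and $\beta$ vanishes outside those four blocks. Varying $t$ gives $\beta=0$.

Apply Cramer's rule to $n+1$ independent equations (6). We get
$$\zeta\le M(1+\zeta)\vartheta/\lambda,\qquad M=2^{O(n\log n)}.$$
Since $\ell\ge q^5/R$, we have $M\vartheta/\lambda\le\frac14$. Hence $\zeta\le\frac13$, and then $\zeta\le2M\vartheta$. By (4), for $i=i(a)$ with $a\le\ell/2$,
$$\|z\|\le q^{-5}\tau_i,\qquad|\lambda_i-1|\le3q^{-5}\tau_i.\tag{7}$$

**Step 4: squaring.** For these $i$, the bounds (7) and $\tau_i\le5\lambda_i$ imply $\tau_i\le6$. Substituting (7) in (5), with $\|\Delta_i\|=O(q)$, gives
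$$\big|\|\xi_i\|^2-\tau_i\big|=O\big(q^{-3}\tau_i(1+\|\xi_i\|)\big).$$
If $\|\xi_i\|\le3$, this implies $\tau_i\le2\|\xi_i\|^2$. If $\|\xi_i\|>3$, the same inequality follows from $\tau_i\le6$.

Lemma 9 and $\|u_i\|\le q$ give $\|\xi_{i(a+1)}\|\le q^{-4}\tau_{i(a)}$. Therefore
$$\tau_{i(a+1)}\le2q^{-8}\,\tau_{i(a)}^2\qquad(1\le a<\ell/2).$$
So $\tau_{i(2)}\le\frac12$, and for $i=i(\ell/2)$ we have $\tau_i\le2^{-2^{\ell/2-2}}$.

Finally, choose a coordinate $c$ of kind $(0,\frac12)$ for the pair $(i,o)$. By Lemma 8,
$$0<(p_i)_c-(p_o)_c<\tau_i .$$
Distinct rationals with denominators of at most $b$ bits differ by at least $2^{-2b}$. The resolution is thus at least $2^{\ell/2-3}$. Since $\ell=m^{1/26}/R$, this exceeds $2^{m^{1/27}}$ for large $q$. ∎

## VI. Conclusion

The two costs of an NN representation can conflict exponentially, and in the worst case the price of polynomial resolution is exactly a factor of two in size. Below that factor, an anchor may need more bits than the truth table of the function. At that factor, $O(mn\log n)$ bits per entry always suffice. The polynomial resolution of optimal representations of neurons therefore does not extend to general Boolean functions.

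These results concern the step from exponential to polynomial resolution. They do not address the further step to logarithmic resolution, conjectured for threshold functions in [12]. The construction uses random vectors, and its exponents have not been optimized. It remains to find the true exponent between $2^{m^{1/27}}$ and $2^{O(mn)}$, and to describe the trade-off at sizes $2m-o(m)$.
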